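# Trip-Vehicle Dispatch When Every Booking Could Be Served: A Tight Square-Root Bound for Depot Fleets and Nearly Chronological Bookings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Fang, Bei and Fang showed that assigning scheduled rides to vehicles online has deterministic competitive ratio $\Theta(\mu)$, where a ride is worth its duration and $\mu$ is the ratio of the longest trip to the shortest. We ask how far this can be improved when the fleet is large enough to serve every booking in hindsight. Suppose all vehicles share a depot and a shift, and booking lead times differ by less than $P\le\sqrt\mu$ steps. We prove that the optimal randomized ratio, over all networks and fleet sizes, is $\Theta(\sqrt{P\mu})$. The same factor of extra vehicles is necessary and sufficient to reject nobody. For arbitrary booking order we prove a lower bound of $\Omega(\mu^{3/4})$, which we do not match. If drivers must return to their own homes, the ratio remains $\Theta(\mu)$ even for chronological bookings. These lower bounds use general metrics, with networks and fleets at least exponential in $\mu$. For depot fleets, polynomial sizes suffice to approach the exponents $1/2$ (chronological order) and $3/4$ (arbitrary order).

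## 1 INTRODUCTION

A rider who books a trip in advance expects a prompt and reliable answer. Huang et al. [1] model this as the first stage of a dispatch problem: bookings arrive one by one, and each is immediately assigned to a specific driver or rejected. When there are no on-demand requests and values equal trip lengths, they identify $4\mu-1$ as the deterministic competitive ratio.

Their lower bound overloads a single vehicle with conflicting requests. A platform that takes reservations, however, will try to keep enough vehicles for them. In the experiments of [1], the proposed method rejects only 2.2% of the bookings. If the fleet could serve everyone, the remaining difficulty is choosing a driver for each ride, and the example of [1] says nothing about the cost of that choice.

In this paper, we measure this cost. We call a sequence *feasible* if the fleet can serve all of it offline. Table 1 gives our bounds for randomized algorithms on feasible sequences, in the worst case over networks and fleet sizes.

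| Fleet | Booking order | Lower bound | Upper bound |
|---|---|---|---|
| Common depot and shift | Lead times differ by less than $P\le\sqrt\mu$ | $\Omega(\sqrt{P\mu})$ | $4\sqrt{P\mu}$ |
| Common depot and shift | Arbitrary | $\Omega(\mu^{3/4})$ | $O(\mu)$ |
| Individual homes | Chronological or arbitrary | $\Omega(\mu)$ | $O(\mu)$ |

*Table 1: Competitive ratios on feasible sequences. The $O(\mu)$ entries are attained by FirstFit [1].*

Our main construction is a chronological sequence on which the offline vehicles serve $\Omega(\mu)$ rides on average, while any online vehicle serves $O(\sqrt\mu)$ in expectation. The bound holds for each vehicle separately, even if the input distribution is known, so it also limits the benefit of extra vehicles. The matching algorithm simulates a larger fleet and gives each ride to the busiest driver who can append it.

This algorithm sometimes declines a ride that it could serve, and that is unavoidable. We show that any algorithm that never does so has ratio $\Omega(\mu)$, even for a depot fleet on feasible chronological sequences. This covers FirstFit, BestScore and RandomBestScore from [1].

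## 2 RELATED WORK

Besides [1], online ride booking has been studied under the name of car-sharing. Luo et al. [2] distinguish fixed from variable booking times, and they and Liang et al. [3] obtain tight ratios for two locations. On general networks, Liu et al. [4] give a ratio linear in the spread of trip lengths, together with lower bounds. These works allow sequences that overload the fleet.

Feasible sequences are the *accommodating sequences* of the seat reservation problem [5, 6], where there is no empty travel between rides. Requests are then intervals, and $3k-2$ vehicles serve online whatever $k$ can serve offline [7]. The polynomial losses in Table 1 are therefore due to empty travel.

Serving every request with a depot fleet is an online chain partitioning problem. Felsner [8] showed that $\binom{k+1}{2}$ chains are necessary and sufficient for posets of width $k$ whose points are maximal on arrival. For arbitrary order, Szemerédi's lower bound is quadratic (see [9]), and $k^{O(\log\log k)}$ chains suffice [10]. Those lower bounds concern deterministic algorithms that must cover every point, and they are expressed in terms of the width. We allow randomization and rejection, and our upper bound on the ratio does not depend on $k$.

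Several of our ingredients are classical. The basic ambiguity between two drivers comes from online bipartite matching [11], and its square-root accumulation resembles balancing games [12]. We also use the extremal sequences of Erdős and Szekeres [13], the unique paths of butterfly networks, recursive amplification in the manner of Bartal et al. [14], and random selection among simulated schedules [15].

## 3 MODEL

We use Stage 1 of [1] with no on-demand requests, and take the shortest trip to be one time step. Travel times form a symmetric integer metric $\delta$ with $1\le\delta(u,v)\le\mu$ for distinct locations. A request $r$ has an origin $o_r$, a different destination $d_r$, an integer pickup time $t_r$, and value $\delta(o_r,d_r)$. Requests may be repeated.

Each of the $k$ vehicles has time-location pairs at which it starts and ends its service. In a *depot fleet*, these pairs are the same for all vehicles. Write $r\prec r'$ if
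$$t_r+\delta(o_r,d_r)+\delta(d_r,o_{r'})\le t_{r'}.$$
This is a strict partial order, and $r\prec r'$ whenever $t_{r'}\ge t_r+2\mu$. A vehicle can serve a set of requests exactly when the set is a chain and the vehicle could serve each member alone.

For an integer $P\ge1$, a sequence is *$P$-ordered* if $t_{r'}>t_r-P$ whenever $r'$ arrives after $r$. This holds if the lead times, from booking to pickup, differ by less than $P$. A $1$-ordered sequence is *chronological*.

An online algorithm knows the network, the fleet and $P$. It irrevocably assigns or rejects each request on arrival. Let $\mathsf{ALG}$ be the value it accepts and $\mathsf{OPT}$ the offline optimum with $k$ vehicles. The algorithm is $\gamma$-competitive on a class of sequences if $\mathsf{OPT}\le\gamma\,\mathbb E[\mathsf{ALG}]$ for every fixed sequence in the class. For depot fleets, we also consider algorithms that have a different number of vehicles of the same kind.

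## 4 SOLUTION APPROACHES AND LOWER BOUNDS

We first present the algorithm. We then develop the lower bounds for depot fleets, and finish with two settings where the ratio stays linear. The proofs are in the appendices.

### 4.1 DISPATCHING THE BUSIEST VEHICLE

Put request $r$ in window $\lfloor t_r/(2\mu)\rfloor$. Keep one numbered pool of vehicles for even windows and another for odd windows. The *load* of a vehicle in a window is the number of that window's requests assigned to it.

**Algorithm (BusiestFirst).** When $r$ arrives, consider the vehicles with positive load in its window whose most recently assigned request $x$ in that window satisfies $x\prec r$. Assign $r$ to one with the largest load. If there is none, use the lowest-numbered vehicle of the pool with load zero in that window.

The rule prevents many vehicles from having the same load. Using many vehicles therefore takes quadratically many requests.

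**Theorem 1.** *On every $P$-ordered sequence that is feasible for a depot fleet of $k$ vehicles, BusiestFirst accepts all requests using at most $4k\sqrt{P\mu}$ vehicles. Given only $V$ vehicles, a randomized algorithm accepts each request with probability at least $\min\{1,V/(4k\sqrt{P\mu})\}$.*

### 4.2 BOOKING GAMES

A *levelled poset* is a finite poset $Q$ with a map $\lambda:Q\to\{1,\dots,L\}$ such that $x<y$ implies $\lambda(x)<\lambda(y)$. Every such poset can be realized by rides.

**Lemma 1.** *If $2L\le\mu$, there are a network with $2|Q|+1$ locations and diameter $\mu$, a depot and shift, and requests $r_x$ for $x\in Q$, with the following properties. Request $r_x$ has value $1$ and pickup time $\mu+2\lambda(x)$, and a depot vehicle can serve it alone. Moreover, $r_x\prec r_y$ if and only if $x<y$.*

A *game* consists of a levelled poset $Q$, a fixed order of its levels, and a random subset $R\subseteq Q$. A player is shown the sets $R_j=\{x\in R:\lambda(x)=j\}$ in that order. After seeing each set, the player may irrevocably pick one of its elements, and the picks must form a chain. We call this an *$(L,\kappa,n,A)$-game* if:

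1. $R$ always has $n$ elements and is a union of $\kappa$ chains.
2. For every player, the number $X$ of picks satisfies $\mathbb E[X]\le A\Pr[X\ge1]$.

By averaging, it suffices to check condition 2 for deterministic players. The *gap* of the game is $\rho=n/(\kappa A)$.

**Lemma 2.** *Suppose an $(L,\kappa,n,A)$-game has gap $\rho$ and $2L\le\mu$. For every $k\ge\kappa$, the network of Lemma 1 has a random sequence, presented in the game's order of levels, that is always feasible for $k$ depot vehicles. Its optimum is not random, and every online algorithm that uses at most $V$ vehicles in expectation satisfies*
$$\mathbb E[\mathsf{ALG}]\le\frac{2V}{k\rho}\,\mathsf{OPT}.$$

### 4.3 LOWER BOUNDS FOR DEPOT FLEETS

**Chronological Case.** We define the *wildcard game* $W_L$. Its elements are the words $x\in\{0,1,*\}^L$ with at least one star, and $\lambda(x)$ is the position of the last star. Put $x<y$ if $y$ is obtained from $x$ by replacing a nonempty set of letters after position $\lambda(x)$ with stars. This relation is transitive and increases the level.

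Let $h(x)$ be the number of stars minus the number of bits among the first $\lambda(x)$ letters. Draw $\sigma\in\{0,1\}^L$ uniformly and set
$$R=\bigl\{x:\ x_l\in\{\sigma_l,*\}\text{ for all }l<\lambda(x),\ \ |h(x)|\le\sqrt{2L}\,\bigr\}.$$
The levels are shown in increasing order. Note that $R_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$.

Intuitively, an offline vehicle carries a binary word and serves rides only at positions where it differs from $\sigma$. An online vehicle must decide at level $j$ before it learns $\sigma_j$. Half of its rides therefore give it an unnecessary star, which it can never remove. Requests appear only at words with a typical number of stars, so about $\sqrt L$ mistakes leave the vehicle without work.

**Lemma 3.** *$W_L$ is an $(L,2^L,n,5\sqrt L)$-game with $n\ge2^LL/4$. Its gap is at least $\sqrt L/20$.*

**Variable Lead Times.** Let $G$ and $H$ be games. Their *composition* $G\circ H$ has the pairs $(x,y)\in Q_G\times Q_H$ as elements, with
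$$(x,y)<(x',y')\iff x<x',\ \text{ or }\ x=x'\text{ and }y<y'.$$
The level of $(x,y)$ is $(\lambda(x)-1)L_H+\lambda(y)$. The levels with $\lambda(x)=i$ form *block* $i$.

Draw $R$ from $G$ and $S^1,\dots,S^{L_G}$ from $H$, all independently. The random set of $G\circ H$ is $\bigcup_i R_i\times S^i$. Blocks are shown in the order of $G$, and levels within a block in the order of $H$.

**Lemma 4.** *The four parameters of $G\circ H$ are the products of those of $G$ and $H$. Moreover, let $X_i$ count the picks in block $i$, and let $Y$ count the blocks that contain a pick. For every event $E$ determined before block $i$ is shown,*
$$\mathbb E[Y]\le A_G\Pr[X\ge1],\qquad \mathbb E[X_i\mathbf 1_E]\le A_H\Pr[E,\ X_i\ge1].\tag{1}$$

We compose a wildcard game with a time-reversed one. We then add labels that almost always prevent a vehicle from inserting a ride between two rides it already holds. As a result, the online gains of the two games add, while the offline gains still multiply.

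**Lemma 5.** *For integers $a\ge p\ge1$, there is a game with $ap$ levels and gap at least $p\sqrt a/176$. Its levels form blocks of $p$ consecutive levels. The blocks are shown in increasing order, and the levels within each block in decreasing order.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $\mu\ge2$ and $P\ge1$, there is a network that admits, for every sufficiently large $k$, a random $P$-ordered sequence of unit-value requests, always feasible for $k$ depot vehicles. On this sequence, every online algorithm that uses at most $V$ vehicles in expectation satisfies*
$$\mathbb E[\mathsf{ALG}]\le\frac{C\,V}{k\sqrt{\mu\min\{P,\sqrt\mu\}}}\;\mathsf{OPT}.$$

For $P\le\sqrt\mu$, Theorems 1 and 2 match up to a constant factor for every $V$. Taking $V=k$ gives the competitive ratio $\Theta(\sqrt{P\mu})$. Requiring $\mathsf{ALG}=\mathsf{OPT}$ shows that $\Theta(k\sqrt{P\mu})$ vehicles are needed in the worst case to reject nobody. Taking $P\ge\sqrt\mu$ gives the lower bound $\Omega(\mu^{3/4})$ for arbitrary order.

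The network and the threshold on $k$ in Theorem 2 have size $\exp(O(\mu\log\mu))$. Repeatedly composing a fixed game gives much smaller instances.

**Theorem 3.** *Fix $0<\varepsilon<1/2$. There are networks and depot fleets of size $\mu^{O_\varepsilon(1)}$ on which every randomized algorithm has ratio $\Omega_\varepsilon(\mu^{1/2-\varepsilon})$ on feasible chronological sequences. The same holds with ratio $\Omega_\varepsilon(\mu^{3/4-\varepsilon})$ for feasible sequences in arbitrary order.*

### 4.4 WHERE THE RATIO STAYS LINEAR

Theorem 1 uses interchangeable vehicles. In the experiments of [1], each driver instead ends at his or her own starting location. This restores the linear ratio.

**Theorem 4.** *For every $\mu\ge4$, there are a network and a fleet on which every randomized algorithm has ratio at least $(\lfloor\mu/2\rfloor-1)/2$ on feasible chronological sequences. The vehicles share their working hours, and each starts and ends at its own home.*

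Call an algorithm *eager* if it accepts a request whenever one of its $k$ vehicles can add it to its schedule. FirstFit, BestScore and RandomBestScore are eager.

**Theorem 5.** *Every eager algorithm is $O(\mu)$-competitive for every fleet. Conversely, let $\mu\ge6$ and let $k\ge\mu^2$ be a multiple of $4$. On some network with a depot fleet of $k$ vehicles, every randomized eager algorithm has ratio at least $\lfloor\mu/2\rfloor/12$ on feasible chronological sequences.*

## 5 CONCLUSION AND FUTURE WORK

We studied online booking with a fleet that could serve every request. With a common depot and shift and a fixed lead time, the optimal randomized ratio is $\Theta(\sqrt\mu)$. A spread of $P\le\sqrt\mu$ in lead times costs a further factor $\Theta(\sqrt P)$. Individual homes or eager acceptance each bring the ratio back to $\Theta(\mu)$.

For a depot fleet and arbitrary order, we have only placed the ratio between $\Omega(\mu^{3/4})$ and $O(\mu)$. Our networks are also general metrics, and better ratios may be possible on planar road networks.

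## Appendices

### A Proof of Theorem 1

Within a window, each vehicle receives a chain. Pickup times in different windows of the same parity differ by more than $2\mu$, so the vehicle's whole assignment is a chain. Since the sequence is feasible and the vehicles are identical, every vehicle can serve every request alone. The assignment is therefore valid.

Fix a window, an integer $s\ge1$, and an offline schedule that serves all requests. Consider the vehicles whose final load in the window is $s$, and mark the last request that each received in it.

Suppose $x$ and $y$ are marked and $x$ arrived first. When $y$ arrived, the vehicle of $x$ had load $s$ and most recent request $x$. Yet $y$ went to a vehicle of load $s-1$. Hence $x\not\prec y$.

It follows that the marked requests of any one offline vehicle arrive in strictly decreasing order of pickup time. A $P$-ordered sequence has no such subsequence longer than $P$. So at most $Pk$ vehicles have load $s$.

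Suppose the window uses $U$ vehicles. The $i$-th smallest positive load is at least $i/(Pk)$. Each offline vehicle has at most $2\mu$ pickups in the window, so
$$\frac{U^2}{2Pk}\le\sum_{i=1}^U\frac{i}{Pk}\le2\mu k.$$
Thus $U\le2k\sqrt{P\mu}$. Every window uses an initial segment of its pool, so $M=2\lfloor2k\sqrt{P\mu}\rfloor$ vehicles suffice.

If only $V<M$ vehicles are available, simulate BusiestFirst on $M$ virtual vehicles. Choose $V$ of them uniformly in advance, and let the real vehicles follow their schedules. Each request is accepted with probability $V/M$. ∎

### B Proofs of Lemmas 1 and 2

**Lemma 1.** Take the locations $Q\times\{0,1\}$. Order them by $(x,b)<(y,b')$ if $x<y$, or if $x=y$ and $b<b'$. The map $\varphi(x,b)=2\lambda(x)+b$ is strictly increasing in this order. For distinct locations put
$$\delta(u,v)=|\varphi(u)-\varphi(v)|+\mathbf 1[u\text{ and }v\text{ are incomparable}].$$
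These distances lie between $1$ and $2L$.

For distinct $u,v,w$, we have $\delta(u,v)+\delta(v,w)\ge|\varphi(u)-\varphi(w)|$. If this inequality is strict, integrality gives the triangle inequality. If it is an equality, then $v$ is comparable with both $u$ and $w$, and $\varphi(v)$ lies between $\varphi(u)$ and $\varphi(w)$. By transitivity $u$ and $w$ are comparable, so the triangle inequality holds again.

Add a depot at distance $\mu$ from every other location, with the shift running from time $1$ to time $3\mu+1$. Let $r_x$ go from $(x,0)$ to $(x,1)$ at time $\mu+\varphi(x,0)$. It has length $1$, starts after time $\mu+1$ and ends by time $2\mu+1$, so a depot vehicle can serve it. Finally, $r_x\prec r_y$ means
$$\delta\bigl((x,1),(y,0)\bigr)\le\varphi(y,0)-\varphi(x,1),$$
which holds exactly when $x<y$. ∎

**Lemma 2.** Let $m=\lfloor k/\kappa\rfloor\ge k/(2\kappa)$. Present $m$ copies of $r_x$ for each $x\in R$, level by level, using a fixed order within each level. The sequence is covered by $m\kappa\le k$ chains, so it is feasible and $\mathsf{OPT}=mn\ge kn/(2\kappa)$.

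Each vehicle $c$ of an online algorithm defines a player, who simulates the algorithm and picks whatever is assigned to $c$. The expected earnings of $c$ are thus at most $A\Pr[c\text{ is used}]$. Summing over vehicles gives
$$\mathbb E[\mathsf{ALG}]\le AV=\frac{Vn}{\kappa\rho}\le\frac{2V}{k\rho}\,\mathsf{OPT}.\qquad∎$$

### C Proof of Lemma 3

*Offline cover.* Let $u\in\{0,1\}^L$, and let $j$ satisfy $u_j\ne\sigma_j$. Form $u^{(j)}$ from $u$ by starring every position $l\le j$ with $u_l\ne\sigma_l$. For fixed $u$, these words form a chain.

For fixed $j$, the map $u\mapsto u^{(j)}$ is a bijection from $\{u:u_j\neq\sigma_j\}$ onto the level-$j$ words whose bits before position $j$ agree with $\sigma$. Hence $2^L$ chains cover $R$.

If $u$ is uniform subject to $u_j\ne\sigma_j$, then $h(u^{(j)})$ is $1$ plus a sum of $j-1$ independent uniform signs. Its distribution does not depend on $\sigma$, and its second moment is $j\le L$. By Markov's inequality, $|h(u^{(j)})|\le\sqrt{2L}$ with probability at least $1/2$. So $|R_j|$ does not depend on $\sigma$ and is at least $2^L/4$.

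*Online bound.* Fix a deterministic player. Its decision at level $l$ depends only on $\sigma_1,\dots,\sigma_{l-1}$. Condition on values of $\sigma_1,\dots,\sigma_{i-1}$ for which its first pick is a word $x$ at level $i$. It suffices to bound the conditional expectation of $X$ by $5\sqrt L$.

For $l>i$, let $\xi_l=1$ if $x_l\ne\sigma_l$, and $\xi_l=-1$ otherwise. Each such $x_l$ is a fixed bit, so the $\xi_l$ are independent uniform signs. Let $I_l$ indicate a pick at level $l$. Then $I_l$ is independent of $\xi_l$, and
$$\mathbb E\Bigl[\sum_{l>i}I_l(1-\xi_l)\Bigr]=\mathbb E[X]-1.\tag{2}$$

Let $y$ be the last pick and $j\ge i$ its level. The words $x$ and $y$ agree in their first $i$ positions. For $i<l\le j$, we have $y_l=*$ in each of the following cases:

- If $I_l=1$, the pick at level $l$ has a star in position $l$, and all later picks keep it. This includes $l=j$.
- If $l<j$ and $\xi_l=1$, then $y_l\in\{x_l,*\}\cap\{\sigma_l,*\}=\{*\}$.

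Position $l$ therefore contributes at least $\xi_l+I_l(1-\xi_l)$ to $h(y)$. Since $x,y\in R$ and $I_l=0$ for $l>j$,
$$2\sqrt{2L}\ \ge\ h(y)-h(x)\ \ge\ \sum_{l=i+1}^{j}\xi_l+\sum_{l>i}I_l(1-\xi_l).\tag{3}$$

Let $Z_m=-\sum_{l=i+1}^m\xi_l$ for $i\le m\le L$. The reflection principle gives $\Pr[\max_mZ_m\ge z]\le\Pr[|Z_L|\ge z]$ for integers $z\ge1$. Hence $\mathbb E[\max_mZ_m]\le\mathbb E|Z_L|\le\sqrt L$. The first sum in (3) is at least $-\max_m Z_m$, so (2) and (3) give
$$\mathbb E[X]\le1+2\sqrt{2L}+\sqrt L\le5\sqrt L.\qquad∎$$

### D Proof of Lemma 4

There are $L_GL_H$ levels, and the random set has $n_Gn_H$ elements. Cover each $S^i$ by chains $D^i_1,\dots,D^i_{\kappa_H}$. For each chain $K$ in a cover of $R$ and each $s\le\kappa_H$, the set $\bigcup_{x\in K}\{x\}\times D_s^{\lambda(x)}$ is a chain. These $\kappa_G\kappa_H$ chains cover the random set.

Fix a deterministic player. Its picks in one block share their first coordinate, because distinct elements on one level of $G$ are incomparable.

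Condition on all the sets $S^i$. We obtain a player for $G$ who, on seeing $R_i$, simulates block $i$ and picks the common first coordinate of the picks made there, if any. This player makes $Y$ picks, and $Y\ge1$ exactly when $X\ge1$. The first inequality in (1) follows.

Next, condition on $R$ and on all $S^{i'}$ with $i'\ne i$. This fixes everything before block $i$, including $E$. The second coordinates of the picks in block $i$ then define a player for $H$ on $S^i$. Applying condition 2 for $H$ and averaging over the outcomes in $E$ gives the second inequality.

Finally, take $E$ to be the sure event and sum over the blocks:
$$\mathbb E[X]\le A_H\,\mathbb E[Y]\le A_GA_H\Pr[X\ge1].\qquad∎$$

### E Proof of Lemma 5

Obtain $W_p^-$ from $W_p$ by reversing the partial order and renaming level $j$ as $p+1-j$. Chains are unchanged, so the parameters are the same, but the levels are now shown in decreasing order.

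Let $G=W_a\circ W_p^-$, with poset $Q$ and random set $R$. It has $L=ap$ levels, shown in the required order. By Lemmas 3 and 4, it satisfies $n/\kappa\ge L/16$.

*Labels.* The elements of the new game are the triples $(x,\alpha,\beta)$, where $x\in Q$ and the vectors $\alpha,\beta\in\mathbb Z_L^L$ agree outside coordinate $\lambda(x)$. The level of the triple is $\lambda(x)$. Put $(x,\alpha,\beta)<(x',\alpha',\beta')$ if
$$x<x'\quad\text{and}\quad\beta_l=\alpha'_l\ \text{ for all $l$ not strictly between $\lambda(x)$ and $\lambda(x')$}.$$

To check transitivity, take two successive relations on levels $j<j'<j''$. For every $l$ outside the open interval $(j,j'')$, we have $\beta_l=\alpha'_l=\beta'_l=\alpha''_l$, as required.

Draw $\pi\in\mathbb Z_L^L$ uniformly and independently of $R$, and let $e_l$ denote the unit vectors. The new random set is
$$\bigl\{(x,\ \alpha,\ \alpha+\pi_{\lambda(x)}e_{\lambda(x)}):\ x\in R,\ \alpha\in\mathbb Z_L^L\bigr\}.$$

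*Offline cover.* Take a chain $K$ in a cover of $R$ and a vector $\gamma\in\mathbb Z_L^L$. Give each $x\in K$ the label $\alpha=\gamma+\sum_{l<\lambda(x)}\pi_le_l$. The resulting triples form a chain, and these chains cover the new random set. Both $n$ and $\kappa$ are multiplied by $L^L$, so their ratio is unchanged.

*Online bound.* Fix a deterministic player. Call a pick *interior* if the player already holds both a lower pick $(x^-,\alpha^-,\beta^-)$ and a higher pick $(x^+,\alpha^+,\beta^+)$. An interior pick $(x,\alpha,\beta)$ at level $j$ requires $\alpha_j=\beta_j^-$ and $\beta_j=\alpha_j^+$. Hence it requires
$$\pi_j=\alpha_j^+-\beta_j^-.$$
The right side is determined before level $j$ is shown, while $\pi_j$ is uniform and independent of everything shown earlier. So an interior pick occurs at level $j$ with probability at most $\Pr[X\ge1]/L$. The number $J$ of interior picks therefore satisfies $\mathbb E[J]\le\Pr[X\ge1]$.

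Let $F$ be the number of picks in the first block that the player uses, and $Y$ the number of blocks it uses. In each later block, every pick but the first is interior: an earlier block supplies a lower pick, and the first pick of the current block is higher. Therefore
$$X\le F+Y+J.$$

Conditional on $\pi$, the first coordinates of the picks define a player for $G$, so (1) applies. It gives $\mathbb E[Y]\le5\sqrt a\,\Pr[X\ge1]$. Let $E_i$ be the event that no pick precedes block $i$. Then (1) also gives
$$\mathbb E[F]=\sum_i\mathbb E[X_i\mathbf 1_{E_i}]\le5\sqrt p\sum_i\Pr[E_i,\ X_i\ge1]=5\sqrt p\,\Pr[X\ge1].$$
Since $5\sqrt a+5\sqrt p+1\le11\sqrt a$, we may take $A=11\sqrt a$. The gap is at least $ap/(16\cdot11\sqrt a)=p\sqrt a/176$. ∎

### F Proofs of Theorems 2 and 3

**Theorem 2.** Set
$$\tau=\lfloor\mu/2\rfloor,\qquad p=\min\{\lceil P/2\rceil,\lfloor\sqrt\tau\rfloor\},\qquad a=\lfloor\tau/p\rfloor.$$
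Then $a\ge p$ and $\tau/2\le ap\le\tau$. Also $\tau\ge\mu/3$ and $p\ge\min\{P,\sqrt\tau\}/2$. Lemma 5 gives a game with at most $\mu/2$ levels and gap
$$\rho\ge\frac{\sqrt{p\cdot ap}}{176}\ge\frac{\sqrt{p\tau/2}}{176}=\Omega\Bigl(\sqrt{\mu\min\{P,\sqrt\mu\}}\Bigr).$$
Apply Lemma 2. The blocks arrive chronologically, and pickup times within a block differ by at most $2(p-1)<P$. The sequence is therefore $P$-ordered. ∎

**Theorem 3.** Choose a perfect square $b$ with $b^\varepsilon\ge176$. For chronological sequences, take the game $W_b$ and set $\theta=1/2$. For arbitrary order, take the game of Lemma 5 with $a=p=\sqrt b$ and set $\theta=3/4$. In either case the game has $b$ levels and gap at least $b^{\theta-\varepsilon}$, and its size depends only on $\varepsilon$.

For $\mu\ge2b$, compose $D=\lfloor\log_b(\mu/2)\rfloor$ copies of this game. By Lemma 4, the result has $b^D\le\mu/2$ levels and gap at least $(\mu/(2b))^{\theta-\varepsilon}$. Its number of elements and its parameter $\kappa$ are $D$-th powers of constants, and hence $\mu^{O_\varepsilon(1)}$. Composition preserves an increasing order of levels. Lemma 2 with $V=k=\kappa$ completes the proof. ∎

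### G Proof of Theorem 4

Let $L=\lfloor\mu/2\rfloor-1$. For every $u\in\{0,1\}^L$ and every binary string $z$ of length $j\in\{1,\dots,L\}$, create an element $(u,z)$ at level $j$. Put $(u,z)<(u,z')$ if $z$ is a proper prefix of $z'$.

For every $f\in\{0,1\}^L$, add an element $H_f$ at level $L+1$. It lies above exactly those $(u,z)$ for which $z$ is a prefix of $f$. This defines a levelled poset, and we use the network built for it in Appendix B.

There is one vehicle for each $f$. It starts at location $(H_f,0)$ at time $1$ and must return there by time $\mu+2(L+1)$. It can reach every pickup from its start. By the definition of $\delta$, it can serve a set of requests on levels $1,\dots,L$ exactly when they form a chain below $H_f$.

Draw $\sigma\in\{0,1\}^L$ uniformly. For $j=1,\dots,L$, present for every $u$ the request $(u,z)$, where $z$ is the length-$j$ prefix of $u\oplus\sigma$. Vehicle $u\oplus\sigma$ can serve all $L$ requests labelled $u$. The sequence is thus chronological and feasible, with $\mathsf{OPT}=2^LL$.

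Suppose the first request that an online algorithm assigns to vehicle $f$ has label $u$ and level $i$. At that point only $\sigma_1,\dots,\sigma_i$ have been revealed. A further request for $f$ at level $j>i$ must also have label $u$, and it requires $\sigma_l=u_l\oplus f_l$ for all $i<l\le j$. This has conditional probability $2^{i-j}$. So each vehicle earns at most $2$ in expectation, and the ratio is at least $L/2$. ∎

### H Proof of Theorem 5

*Upper bound.* We use the charging argument of [1]. Suppose a rejected request is served by vehicle $c$ in the optimum. By eagerness, the algorithm assigned to $c$ some request $r$ whose pickup time is less than $2\mu$ away. Charge the rejected request to $r$.

The requests charged to $r$ occupy disjoint time intervals within a span of $5\mu$, so their total value is at most $5\mu$. Since $r$ has value at least $1$, we get $\mathsf{OPT}\le(5\mu+1)\mathsf{ALG}$.

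*Lower bound.* Let $L=\lfloor\mu/2\rfloor$. Apply Lemma 1 to the following poset, which has no other relations:

- Level $1$ contains $a_1,\dots,a_k$.
- Level $2$ contains an element $x_S$ for each $S\subseteq[k]$, lying above the $a_i$ with $i\in S$.
- For each $i$, a chain $B_i$ lies above $a_i$ and has one element on each of the levels $3,\dots,L$.

Draw a uniformly random set $S\subseteq[k]$ of size $k/2$, and let $S'$ consist of its $k/4$ smallest members. Present all the $a_i$, then $k/2$ copies of $x_{[k]}$, then $k/4$ copies of $x_S$. Finally present the chains $B_i$ for $i\in S'$, in chronological order.

Offline, the vehicle serving $a_i$ continues with $x_{[k]}$ if $i\notin S$, with $x_S$ if $i\in S\setminus S'$, and with $B_i$ if $i\in S'$. The sequence is thus feasible, and $\mathsf{OPT}\ge kL/4$.

An eager algorithm gives each vehicle one $a_i$ and then accepts all copies of $x_{[k]}$. This leaves $k/2$ vehicles holding only their $a_i$, chosen independently of $S$. The number $Z$ of them with $i\in S$ is hypergeometric, with mean $k/4$ and variance at most $k$.

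The algorithm must then assign copies of $x_S$ to $\min\{Z,k/4\}$ of these vehicles. Only the remaining $\max\{Z-k/4,0\}$ can serve any of the presented chains $B_i$, and their expected number is at most $\sqrt k$. Since $k\ge L^2$,
$$\mathbb E[\mathsf{ALG}]\le2k+L\sqrt k\le3k.$$
The ratio is therefore at least $L/12$. ∎
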